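# BOUNDS ON THE EXPONENT FOR RECOGNIZING BOX-GREEDY MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a finite set of positive rationals with smallest element $1$ and largest element $K$, and let $\kappa$ be the largest element of $V\cup\{0\}$ not exceeding $K/2$. We show that box-greedy matrices with entries in $V\cup\{0\}$ can be recognized in time $N^{\kappa+O(1)}$, where $N$ is the input length. Under the exponential time hypothesis, and for every $V$ with $\kappa$ large enough, the exponent must be $\Omega(\kappa\log(K/\kappa)/\log K)$. Under this hypothesis the best exponent thus has order $\kappa$ when $K\ge\kappa^2$, and the exponent of the $N^{O(K)}$ algorithm of Faigle, Hoffman, and Kern is optimal up to a factor $O(\log K)$. Recognition is polynomial if each row has at most two positive values, but strongly coNP-complete for entries $0,1,s,2s$. For unrestricted $(m\times n)$-matrices, the base of the bound $2^{\min(m,n)}N^{O(1)}$ is optimal under the strong exponential time hypothesis.

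**Key words.** greedy algorithm, linear program, induced matching, exponential time hypothesis

**AMS subject classifications.** 90C27, 68Q17

## 1. Introduction.

Some linear programs can be solved in one pass over the variables, by raising each in turn as far as the constraints permit. A nonnegative $(m\times n)$-matrix $A$ is called (*box-*)*greedy* if this procedure solves

$$\max c^Tx\quad\text{s.t.}\quad Ax\le b,\quad 0\le x\le h \tag{1.1}$$

for all $b,h\ge0$ and all $c_1\ge\dots\ge c_n\ge0$.

Hoffman, Kolen, and Sakarovitch (1985) described the greedy $(0,1)$-matrices by two forbidden submatrices. Faigle, Hoffman, and Kern (1996) found the forbidden submatrices for all nonnegative matrices. They deduced a test with running time $N^{O(K)}$, where $N$ is the encoding length of $A$ and $K$ bounds the ratio of any two positive entries in a row. They also noted that the problem is easy for bounded $m$ or $n$, and proved it coNP-complete in general.

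Their reduction uses unboundedly many different entries, of exponential magnitude. It does not exclude a pseudopolynomial algorithm, or one with running time $f(K)N^{O(1)}$, and we know of no later work that does. The obstacle is that a reduction must not create forbidden submatrices by accident, and matrices with few distinct entries need a good deal of structure to avoid them.

Our aim is to determine how far these algorithms can be improved. For a finite nonempty set $V$ of positive rationals, put

$$K(V)=\frac{\max V}{\min V},\qquad \kappa(V)=\frac{\max\{v\in V\cup\{0\}\mid 2v\le\max V\}}{\min V}. \tag{1.2}$$

The exponent turns out to be governed by $\kappa$, which is at most $K/2$ and can be far smaller. In §2 we give an algorithm with exponent $\kappa+O(1)$. In §3 we encode constraint systems in matrices with only three positive values. From this we derive in §4 that, under the exponential time hypothesis, *every* $V$ with large $\kappa$ requires exponent $\Omega(\kappa\log(K/\kappa)/\log K)$. The two bounds agree within a constant factor if $K\ge\kappa^2$, and within $O(\log\kappa)$ in general. We also obtain strong coNP-completeness for three positive values, and a conditional lower bound for matrices with few rows or columns.

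Algorithms are deterministic, logarithms have base $2$, and $[q]=\{1,\dots,q\}$.

## 2. Low and high entries.

Let $A=(a_{ij})$ be a nonnegative rational matrix. A *matching* with *pivot* column $j_0$ is a set $M$ of positions $(i,j)$ with $j>j_0$, $a_{ij_0}>0$, and $a_{ij}>0$, such that $a_{ij'}=0$ for any two distinct positions $(i,j),(i',j')\in M$. Its *weight* is

$$w(M)=\sum_{(i,j)\in M}\frac{a_{ij_0}}{a_{ij}}. \tag{2.1}$$

Theorem 1 of Faigle, Hoffman, and Kern (1996), stated there for quasi-diagonal normalized submatrices, says that *$A$ is greedy if and only if every matching has weight at most $1$.* We use this criterion throughout.

The *tail* of a row is the set of columns to the right of the pivot in which the row is positive. If two positions of a matching lie in some set of columns, then the tails of their rows, restricted to that set, are incomparable under inclusion.

A positive entry is *low* if it is at most half the largest entry of its row, and *high* otherwise. Let $\kappa(A)$ be the maximum of $\kappa(V)$ over the sets $V$ of positive entries of the nonzero rows, and put $k=\lfloor\kappa(A)\rfloor$. If all entries of $A$ lie in $V\cup\{0\}$, then $\kappa(A)\le\kappa(V)$.

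LEMMA 1. *Suppose that every matching with at most $k+2$ positions has weight at most $1$. Then*

(i) *the positive entries of each row are nondecreasing;*

(ii) *a matching that consists of low entries has at most $k$ positions;*

(iii) *the bipartite graph $H$ on the rows and columns whose edges are the high entries has no induced cycle of length at least $6$.*

*Proof.* A decreasing pair of positive entries gives a matching with one position and weight greater than $1$. This proves (i). Each low entry contributes at least $1/\kappa(A)$ to (2.1), and $k+1>\kappa(A)$. This proves (ii).

For (iii), let $j_0$ be the first column on such a cycle. Let $i,i'$ be its neighbors on the cycle, and $j,j'$ their respective other neighbors. By (i), every positive entry to the right of a high entry is high. Since the cycle is induced, it follows that $a_{ij'}=a_{i'j}=0$. So $\{(i,j),(i',j')\}$ is a matching with pivot $j_0$. Both positions contribute more than $1/2$, a contradiction. $\square$

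A matching may have many rows, and these may have many low entries. The next lemma shows that a few of the rows account for all of them.

LEMMA 2. *Under the hypothesis of Lemma 1, every matching $M$ has a subset $F$ with $|F|\le k$ and the following property. Each column to the right of the pivot in which some row of $M$ has a low entry lies in the tail of a row of $F$.*

*Proof.* For a row $i$ of $M$, let $S_i$ be the part of its tail where its entries are low. Scan the rows of $M$ in order of nondecreasing $\max S_i$, taking the rows with $S_i=\emptyset$ first. Discard the current row $r$ if $S_r$ is covered by the tails of the other rows not yet discarded.

We claim that the set $S_i$ of every discarded row stays covered by the tails of the remaining rows. Suppose that $r$ is discarded after $i$ and that $j\in S_i$ lies in the tail of $r$. Then $j\le\max S_i\le\max S_r$, so $j\in S_r$ by Lemma 1(i). Hence another remaining row covers $j$, as claimed.

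At the end, each surviving row $r$ has a column in $S_r$ that lies in the tail of no other survivor. These columns define a matching of low entries, so at most $k$ rows survive. Let $F$ consist of the positions of $M$ in these rows. $\square$

THEOREM 1. *There is an absolute constant $C$ such that greediness of a nonnegative rational matrix $A$ can be decided in time $O(N^{\kappa(A)+C})$.*

*Proof.* First test all matchings with at most $k+2$ positions. We may assume that none has weight greater than $1$.

Now consider each pivot $j_0$ and each matching $F$ with that pivot and $|F|\le k$, including $F=\emptyset$. Let $J$ be the set of columns to the right of $j_0$ in which all rows of $F$ vanish. Let $I$ be the set of rows that are positive in column $j_0$, vanish in all columns of $F$, and have no low entry in $J$.

All positive entries in $I\times J$ are high. So $F\cup M'$ is a matching whenever $M'$ is an induced matching of the graph $H[I\cup J]$. Conversely, by Lemma 2, every matching with pivot $j_0$ arises in this way. It therefore suffices to find an induced matching of maximum weight in each graph $H[I\cup J]$.

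A graph is *weakly chordal* if neither it nor its complement has an induced cycle of length at least $5$. The graph $H[I\cup J]$ is bipartite, so it is weakly chordal by Lemma 1(iii). Its induced matchings are the stable sets in the square of its line graph. The square of the line graph of a weakly chordal graph is again weakly chordal (Cameron, Sritharan, and Tang (2003)), and in such a graph a stable set of maximum weight can be found in polynomial time (Spinrad and Sritharan (1995)). There are $O(N^{k+1})$ pairs $(j_0,F)$, and the theorem follows. $\square$

COROLLARY 1. *Greediness can be decided in polynomial time, regardless of the size of the entries, if every row has at most two distinct positive values. The same holds for matrices with entries $0,1,s,t$, where $1<s<t<2s$.*

Indeed, $\kappa(A)\le1$ in both cases.

## 3. Matrices with three positive values.

Consider variables $z_u\in[q]$. A *term* $\pi$ consists of a variable $z_{u(\pi)}$ and a function $f_\pi:[q]\to[q]$, given by its table. An *inequality system* of *width* at most $\omega$ is a list of $p\ge1$ constraints

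$$\max_{\pi\in L_e}f_\pi(z_{u(\pi)})\ \le\ \min_{\pi\in R_e}f_\pi(z_{u(\pi)}),\qquad e=1,\dots,p, \tag{3.1}$$

where $1\le|L_e|,|R_e|\le\omega$. Different occurrences of a term count as different terms. Let $\Pi$ be the set of all terms and $\Pi_u$ the set of those with variable $z_u$. We assume $\Pi_u\ne\emptyset$. Order constraints of this kind are a familiar intermediate step in reductions (cf. Marx and Sidiropoulos (2014)).

The building block of our matrices is a *ladder* over an ordered set $\Lambda$. It consists of the columns $(a,c)\in[q]\times\Lambda$, in lexicographic order. Put

$$\tau(a)=\{(a',c')\mid a'>a\},\qquad \sigma(a,c)=\{(a,c)\}\cup\tau(a).$$

Note that $\tau(q)=\emptyset$.

LEMMA 3. *Suppose that the support of every row meets a ladder in a set $\tau(a)$ or $\sigma(a,c)$. If a matching has at least two positions in the ladder, then their rows meet it in sets $\sigma(a,c)$ with a common $a$ and distinct $c$, and their columns are the corresponding $(a,c)$.*

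*Proof.* The sets in question are pairwise incomparable. Each $\tau(a)$ is comparable with every set of either kind, and $\sigma(a,c)\supseteq\sigma(a',c')$ for $a<a'$. So the sets are as stated. They all contain $\tau(a)$, which leaves only the columns $(a,c)$. $\square$

PROPOSITION. *Let $s,t$ be positive rationals with $d=\lfloor t/s\rfloor\ge2$. For every inequality system of width at most $d-1$ with $p\le s/5$ constraints, there is a matrix $A$ with entries in $\{0,1,s,t\}$ that is greedy if and only if the system has no solution. It has $O(qt)$ rows and columns and can be constructed in time polynomial in its size.*

*Proof.* We have $|\Pi|\le2p(d-1)$ and $t\ge ds$, so $3p/s+|\Pi|/t<5p/s\le1$. Hence there is a positive integer $\rho\le t+1$ such that

$$W=\frac{3p}{s}+\frac{|\Pi|+\rho}{t}\quad\text{satisfies}\quad W-\frac1t\le1<W. \tag{3.2}$$

The columns of $A$ are, in this order:

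- a column $0$;
- for each constraint $e$, a ladder $X_e$ over $\{1,2\}$;
- for each constraint $e$, a copy $Y_e$ of $[q]$;
- for each variable $z_u$, a ladder $Z_u$ over $\Pi_u$;
- $\rho$ padding columns.

Every row has entry $1$ in column $0$. The rows and their other nonzero entries are listed below, where $x$ and $a$ range over $[q]$.

| Row | Entries $s$ | Entries $t$ |
|---|---|---|
| $O(e,x)$ | $\sigma(x,1)\subseteq X_e$ | none |
| $P(e,x)$ | $\sigma(x,2)\subseteq X_e$ | $\{y\in Y_e: y\le q-x\}$ |
| $Q(e)$ | $Y_e$ | none |
| $T(\pi,a)$, $\pi\in L_e$ | $\tau(q+1-f_\pi(a))\subseteq X_e$ | $\sigma(a,\pi)\subseteq Z_{u(\pi)}$ |
| $T(\pi,a)$, $\pi\in R_e$ | $\{y\in Y_e: y>f_\pi(a)\}$ | $\sigma(a,\pi)\subseteq Z_{u(\pi)}$ |
| one row per padding column | none | that column |

The size bound follows from $p,|\Pi|\le t$. For fixed $e$, the supports of the rows $P(e,x)$ are nested, so a matching uses at most one of them. For fixed $\pi$, Lemma 3 shows that at most one row $T(\pi,a)$ of a matching has its position in $Z_{u(\pi)}$.

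We first show that *every matching $M$ with pivot $j_0\ne0$ has weight at most $1$.* The positive entries of each row are nondecreasing, so we may assume $|M|\ge2$. The tails of the rows of $M$ are then pairwise incomparable. The pivot is not a padding column, since such a column meets only one row. Nor is it in a ladder $Z_u$, since all tails would then be final segments of $Z_u$.

Let $j_0\in Y_e$, and let $Y'$ be the part of $Y_e$ after $j_0$. Among the rows positive in $j_0$, those of type $P$ or $Q$ have an initial segment of $Y'$ as their tail, while the tails of those of type $T$ contain $Y'$. So $M$ uses only rows $T(\pi,a)$ with $\pi\in R_e$, and all its positions are in the ladders $Z_u$. Thus $w(M)\le(d-1)s/t\le1$.

Let $j_0\in X_e$, and let $X'$ be the part of $X_e$ after $j_0$. Among the rows positive in $j_0$, those of type $O$ have a final segment of $X'$ as their tail, while the tails of those of type $P$ or $T$ contain $X'$. So $M$ uses no row of type $O$ and has no position in $X'$. It has at most one position in a row $P(e,x)$ and at most one for each $\pi\in L_e$, each contributing $s/t$. Thus $w(M)\le ds/t\le1$.

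It remains to consider the pivot $0$, for which each position contributes the reciprocal of its entry.

Suppose that $z$ solves (3.1). Let $y_e$ be the value of the left side of constraint $e$, and put $x_e=q+1-y_e$. Match

- $O(e,x_e)$ with $(x_e,1)\in X_e$, and $P(e,x_e)$ with $(x_e,2)\in X_e$;
- $Q(e)$ with $y_e\in Y_e$;
- $T(\pi,z_u)$ with $(z_u,\pi)\in Z_u$, for all $u$ and $\pi\in\Pi_u$;
- each padding row with its column.

The row $P(e,x_e)$ vanishes in column $y_e$ because $q-x_e<y_e$. For $\pi\in L_e$, the chosen row of type $T$ vanishes in $(x_e,1)$ and $(x_e,2)$ because $x_e\le q+1-f_\pi(z_{u(\pi)})$. For $\pi\in R_e$, it vanishes in $y_e$ because $y_e\le f_\pi(z_{u(\pi)})$. The other required zeros are immediate from the table. So we have a matching of weight $W>1$, and $A$ is not greedy.

Conversely, let $M$ be a matching with pivot $0$ and $w(M)>1$. Each ladder $Z_u$ contributes a multiple of $1/t$, which is at most $|\Pi_u|/t$ by Lemma 3. The padding columns contribute at most $\rho/t$.

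Consider $X_e\cup Y_e$. In $Y_e$ the entries $s$ of each row form a final segment. So $M$ has at most one position there with entry $s$. It has at most one there with entry $t$, necessarily in a row $P(e,x)$. By Lemma 3, $M$ has at most two positions in $X_e$. If it has two, they are in rows $O(e,x_e)$ and $P(e,x_e)$ for some $x_e$, and then no position in $Y_e$ has entry $t$. Hence either $M$ has two positions in $X_e$ and one in $Y_e$, contributing exactly $3/s$, or the contribution of $X_e\cup Y_e$ is at most

$$\frac2s+\frac1t\le\frac3s-\frac1t.$$

The upper bounds for all these groups of columns add up to $W$, and any group that misses its bound does so by at least $1/t$. By (3.2), all the bounds are attained.

Thus $M$ uses columns $(x_e,1),(x_e,2)\in X_e$ and $y_e\in Y_e$ for every $e$. By Lemma 3, for every $u$ there is a value $z_u$ such that all rows $T(\pi,z_u)$, $\pi\in\Pi_u$, have positions of $M$ in $Z_u$. (This is trivial if $|\Pi_u|=1$.) These rows vanish in the columns $(x_e,1)$ and $y_e$, and $P(e,x_e)$ vanishes in $y_e$. For all $\pi\in L_e$ and $\pi'\in R_e$ we obtain

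$$f_\pi(z_{u(\pi)})\le q+1-x_e\le y_e\le f_{\pi'}(z_{u(\pi')}).$$

So $z$ solves (3.1). $\square$

## 4. Lower bounds for recognition.

In what follows, a variable may range over any nonempty set with at most $q$ elements; we list its values with repetitions. We begin by showing that, unless P = NP, Corollary 1 extends neither to three positive values nor to $t=2s$.

*Instance.* A positive integer $s$ and a matrix $A$ with entries in $\{0,1,s,2s\}$.

*Question.* Does $A$ fail to be greedy?

THEOREM 2. *This problem is strongly NP-complete, and it is W[1]-hard with parameter $s$.*

*Proof.* A matching of weight greater than $1$ is a certificate. For hardness, we reduce from deciding whether a graph $G$ on $[\nu]$, with at least one edge, has a clique of size $k$, where $2\le k\le\nu$. That problem is NP-complete, and W[1]-hard with parameter $k$ (Downey and Fellows (1995)).

Take variables $z_1,\dots,z_k$ ranging over the vertices. For $i<j$, take a variable $z_{ij}$ ranging over the ordered pairs of adjacent vertices, and require its two components to equal $z_i$ and $z_j$. Writing each equation as two inequalities gives a system of width $1$ with $q=\nu^2$ and $p=2k(k-1)$. It is solvable exactly if the clique exists. Apply the proposition with $s=5p$ and $t=2s$. $\square$

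We turn to the main result. The *exponential time hypothesis* (ETH) of Impagliazzo and Paturi (2001) states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies that, for some $\beta>0$, 3-colorability of $\nu$-vertex graphs of maximum degree $4$ cannot be decided in time $O(2^{\beta\nu})$ (see Curticapean et al. (2024), Theorem 3.1).

To turn such a graph into a short inequality system, we route its edges through a small network. This method is due to Marx (2010); see also Karthik et al. (2024). The gain from networks of large degree appears in Alon and Marx (2011) and Curticapean et al. (2024), and the balancing of routes follows Valiant and Brebner (1981). The proposition is what makes the method apply here, with $\kappa$ determining the size of the network and $K/\kappa$ its degree.

THEOREM 3. *Assume ETH. There are constants $\alpha>0$ and $\kappa_0$ with the following property. Let $V$ be any finite set of positive rationals with $\kappa=\kappa(V)\ge\kappa_0$, and put $K=K(V)$ and*

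$$\theta=\kappa\,\frac{\log(K/\kappa)}{\log K}.$$

*Then greediness of matrices with entries in $V\cup\{0\}$ cannot be decided in time $O(N^{\alpha\theta})$.*

*Proof.* Scaling a matrix does not change (2.1), so assume $\min V=1$. Then $V$ contains $1$, $s=\kappa$, and $t=K\ge2s$. Take $\kappa_0\ge40$. Let $k=2^\ell$ be the largest power of $2$ not exceeding $s/20$, and put

$$d=\lfloor t/s\rfloor,\qquad\lambda=\min\{\ell,\lfloor\log d\rfloor\},\qquad r=\lceil2\ell/\lambda\rceil.$$

We have $k>s/40$, $2\le r\le3\ell/\lambda$, and $\lfloor\log d\rfloor\ge\frac12\log(t/s)$. Hence $\ell/\lambda\le2\log t/\log(t/s)$, and

$$r/k\le240/\theta. \tag{4.1}$$

Let $D$ be the digraph on $\{0,1\}^\ell$ with an arc $uv$ whenever the last $\ell-\lambda$ bits of $u$ are the first $\ell-\lambda$ bits of $v$. Loops are allowed. Every node has indegree and outdegree $2^\lambda$.

Let $G$ be a graph with $\nu$ vertices and maximum degree $4$, and orient its edges arbitrarily. Below, constant factors and additive constants may depend on $V$, but not on $G$. Choose a map $\varphi$ from the vertices of $G$ to the nodes of $D$ that takes each value at most $\lceil\nu/k\rceil$ times.

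Give each edge $gg'$ a binary word $\xi$ of length $r\lambda-\ell\ge\ell$, in such a way that the edges with the same pair $(\varphi(g),\varphi(g'))$ are spread as evenly as possible over all words. In the concatenation $\varphi(g)\,\xi\,\varphi(g')$, read the windows of length $\ell$ at offsets $0,\lambda,\dots,r\lambda$. They form a walk in $D$ from $\varphi(g)$ to $\varphi(g')$.

Fix an offset and a node $v$. No window meets both $\varphi(g)$ and $\varphi(g')$. Say that the window takes $i$ bits from one of them and $\ell-i$ bits from $\xi$. At most $4\cdot2^{\ell-i}\lceil\nu/k\rceil$ edges agree with $v$ in the former bits. Up to an additive constant, a fraction $2^{-(\ell-i)}$ of these also agree with $v$ in the latter. So at most $4\nu/k+O(1)$ walks visit $v$ at this offset.

Let $B_v$ consist of the vertices in $\varphi^{-1}(v)$ and the initial vertices of all edges whose walks visit $v$. Then

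$$|B_v|\le(4r+5)\nu/k+O(1)\le7r\nu/k+O(1). \tag{4.2}$$

For each vertex $g$, the nodes $v$ with $g\in B_v$ form a weakly connected set in $D$. Each edge $gg'$ has both ends in $B_{\varphi(g')}$. Hence $G$ is 3-colorable if and only if the graphs $G[B_v]$ have proper 3-colorings that agree on $B_u\cap B_v$ for every arc $uv$.

For each arc $uv$, introduce a variable ranging over the proper 3-colorings of $G[B_u\cup B_v]$. If there are none, $G$ is not 3-colorable and we stop. Put $q=3^{2\max_v|B_v|}$, and number the colorings of each $B_v$ by elements of $[q]$. Each of the $2^{\lambda+1}$ arc ends at $v$ gives a term, whose value is the number of the restriction of the arc's coloring to $B_v$. By the preceding paragraph, $G$ is 3-colorable exactly if the variables can be chosen so that, at every node, these terms are equal.

Divide the terms at $v$ into four groups $E_0,\dots,E_3$ of size $2^{\lambda-1}\le d/2\le d-1$. The terms are all equal if and only if

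$$\max E_i\le\min E_{i+1}\qquad\text{for all } i \text{ modulo } 4.$$

We have obtained an inequality system of width at most $d-1$ with $4k\le s/5$ constraints. The proposition yields a matrix with entries in $V\cup\{0\}$ and $N=O(q^2)$ that is greedy exactly if $G$ is not 3-colorable.

By (4.1) and (4.2), $q=O(2^{C_1\nu/\theta})$ for an absolute constant $C_1$. The construction takes time $O((q\nu)^{C_2})$ for an absolute constant $C_2$. Since $\theta\ge\kappa/\log(2\kappa)$, this is $O(2^{\beta\nu})$ once $\kappa_0$ is large enough. With $\alpha=\beta/(2C_1)$, an $O(N^{\alpha\theta})$ algorithm would therefore decide 3-colorability in time $O(2^{\beta\nu})$, contrary to ETH. $\square$

COROLLARY 2. *Assume ETH.*

(i) *For fixed $\varepsilon>0$ and all $V$ with $\kappa(V)\ge\kappa_0$ and $K(V)\ge\kappa(V)^{1+\varepsilon}$, the infimum of the exponents of recognition algorithms for entries in $V\cup\{0\}$ is $\Theta(\kappa(V))$.*

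(ii) *For large integers $K$, every recognition algorithm for the matrices whose row ratios are bounded by $K$ has exponent $\Omega(K/\log K)$.*

For (i), combine Theorems 1 and 3, noting that $\theta\ge\varepsilon\kappa/(1+\varepsilon)$. For (ii), take $V=\{1,K/2,K\}$.

Finally, consider arbitrary entries but few rows or columns. Once the pivot and the rows of a matching are fixed, each row can independently choose its best column among those in which the other rows vanish. The same is true with rows and columns exchanged. So greediness can be decided in time $2^{\min(m,n)}N^{O(1)}$.

The *strong exponential time hypothesis* (SETH) states that there is no $\gamma<2$ such that, for every $k$, $k$-SAT with $\nu$ variables can be solved in time $O(\gamma^\nu)$. The next proof combines block counting, as in Cygan et al. (2016), with the rapidly growing entries used by Faigle, Hoffman, and Kern (1996).

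THEOREM 4. *Assume SETH, and let $0<\varepsilon<1$. Greediness of nonnegative rational $(m\times n)$-matrices can be decided neither in time $(2-\varepsilon)^nN^{O(1)}$ nor in time $(2-\varepsilon)^mN^{O(1)}$.*

*Proof.* Fix $k$ and $\delta>0$. By the sparsification lemma of Impagliazzo, Paturi, and Zane (2001), a $k$-SAT instance with $\nu$ variables can be written, in time $2^{\delta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\delta\nu}$ such instances with $O(\nu)$ clauses each. Consider one of these. Adding trivial clauses, we may assume that every variable occurs.

Divide the variables into $\lceil\nu/r\rceil$ blocks of size at most $r$, where the constant $r$ satisfies $(r+1)^{1/r}\le2^\delta$. Try all $O(2^{\delta\nu})$ ways of prescribing the number of true variables in each block, and let $\mu$ be the prescribed total. Divide the clauses into $g\le\delta\nu+1$ groups of bounded size. An *option* of a group is an assignment to the blocks met by its clauses that satisfies these clauses and respects the prescribed numbers. Each group has boundedly many options. If some group has none, we discard this choice of numbers.

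A satisfying assignment with the prescribed numbers exists if and only if

$(*)$ there are a set $S$ of at least $\mu$ variables and one option for each group, such that no chosen option sets a member of $S$ false.

Necessity is clear. For sufficiency, note that $S$ meets each block in at most the prescribed number of variables, hence in exactly that number. So all chosen options agree with the assignment whose true variables are those of $S$.

Form a $(0,1)$-matrix $B$ whose rows are the variables followed by the options, and whose columns are the groups followed by the variables. Place a *marked* one of value $1$ where a variable meets itself, and a marked one of value $\nu+1$ where an option meets its group. Place an unmarked one where an option meets a variable that it sets false. Then $(*)$ holds exactly if the bipartite graph of $B$ has an induced matching of marked ones with total value at least $W=g(\nu+1)+\mu$.

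The same statement holds for $B^T$. Both matrices also have the following properties. In each row $i$, the marked ones have a common value $u_i$ and precede the unmarked ones. In each column, at most one marked one is followed by another marked one in its row.

Take either matrix and number its columns $1,\dots,n'$. Put $\eta=1/(4Wn')$ and $\Delta=2n'/\eta$. In column $j$, replace marked ones by $1+\eta j$ and unmarked ones by $\Delta^j$. Prepend a column $0$ with entries $u_i/(W-\frac12)$, and call the result $A$.

For a pivot $j_0\ge1$, a matching has at most one marked position, which contributes at most $1-\eta/2$. Each unmarked position contributes at most $1/\Delta$. So the weight is at most $1-\eta/2+n'/\Delta=1$.

Now take the pivot $0$. If $(*)$ holds, some matching $M$ satisfies

$$(W-\tfrac12)\,w(M)\ge\frac{W}{1+\eta n'}\ge W-\tfrac14.$$

If $(*)$ fails, every matching $M$ satisfies

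$$(W-\tfrac12)\,w(M)\le W-1+\frac{n'(\nu+1)}{\Delta}<W-\tfrac12.$$

Thus $A$ is greedy exactly if $(*)$ fails.

The matrix $A$ has encoding length polynomial in $\nu$. It has at most $(1+\delta)\nu+2$ columns if built from $B$, and at most that many rows if built from $B^T$. Either of the two algorithms would therefore solve $k$-SAT in time $2^{2\delta\nu}(2-\varepsilon)^{(1+\delta)\nu}\nu^{O(1)}$. For small $\delta$, chosen independently of $k$, this contradicts SETH. $\square$

## 5. Remarks and open problems.

Every matrix constructed above becomes greedy when its first column is deleted. The lower bounds thus already apply to the question of whether one new variable, of highest priority, may be added to a matrix known to be greedy.

Theorems 1 and 3 leave a gap when $K=\kappa^{1+o(1)}$. In particular, we have not removed the factor $\log K$ from Corollary 2(ii). As in the proof of Theorem 2, any constraint satisfaction problem with $p$ binary constraints can be encoded with entries $0,1,20p,40p$. Any improvement of the lower bound of Marx (2010) for such problems therefore carries over. We do not know whether there is a reduction in the other direction that increases the parameter only linearly.
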